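# Matching Bounds on the Bandwidth and Noise Gain of Active Disturbance Rejection Control for All-Pole Plants with Unknown Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper investigates how much gain linear active disturbance rejection control (ADRC) needs when only bounds on the plant are known. We consider all-pole plants of order $n$ whose coefficients lie in a box centered at the integrator chain, with an uncertain constant coefficient and an input gain known to within a factor of two. From the box we compute a single frequency. Up to absolute constants, it equals both the least bandwidth of an ADRC controller that stabilizes the box and the $n$th root of the least noise gain of any linear time-invariant controller that does so. An explicit ADRC tuning attains these bounds and also tolerates time-varying coefficients. When the input gain is known and the other coefficients are bounded by one, the least noise gain is $\big((16/\pi^2+o(1))\,n^2/\log^2 n\big)^n$ as $n\to\infty$, for ADRC and for linear time-invariant controllers alike. On that box the bandwidth parameterization is worse by a factor of at least $(\pi^2/4-o(1))^n$, while a known plant needs only a bandwidth bounded independently of $n$.

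## I. Introduction

When a plant model is available, an observer and a state feedback can be designed separately and matched to the speed of the plant. Model-free controllers give this up in exchange for less modeling effort. The most familiar one is proportional-integral-derivative control, but it cannot stabilize every third-order plant [1]. Active disturbance rejection control (ADRC) [2] reaches plants of higher order. It treats the plant as a chain of integrators and uses an extended state observer (ESO) to estimate and cancel the rest.

ADRC is usually tuned with the bandwidth parameterization [3], and guarantees such as those in [4], [5] hold once the observer is fast enough. However, fast observers amplify sensor noise, and several works try to reduce this cost. The work [6] halves the usual gains, [7] lowers the power of the high-gain parameter by adding observer states, and [8] optimizes the time constant of a disturbance observer under parametric uncertainty. These results improve particular designs, but do not say how much gain is unavoidable.

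On the other hand, ADRC can realize a broad class of transfer functions when its gains are chosen freely [9]. Berneburg, Shishika and Nowzari [1] show that it can assign all closed-loop eigenvalues of a third-order all-pole plant, so that no gain has to be taken arbitrarily large. Their gains are computed from the plant parameters. They leave open how to tune without that knowledge, and call for an alternative to the bandwidth parameterization. Therefore, we ask how low the gains can be when only bounds on the plant are known, and whether another linear controller could do better.

This is an instance of Horowitz's cost of feedback [10]. The classical tools for it are Poisson integral inequalities for sensitivity functions [11], [12] and conformal mapping for one uncertain real parameter [13], and we use both. In a related direction, [14] shows that the difficulty of learning to control can grow exponentially with the order. We are not aware of earlier matching bounds, uniform in the order, on the cost of stabilizing an interval plant.

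The main contribution of this paper is such a pair of bounds for all-pole plants of known order $n$. The coefficients lie in a box centered at the integrator chain, the constant coefficient is uncertain, and the input gain is known to within a factor of two. We define a frequency $\Omega_0$ and an index $\Lambda$ from the box, and show the following.

- Every linear time-invariant (LTI) controller that stabilizes the box has noise gain at least $(c\Omega_0)^n$, whatever its order. If it is an ADRC controller, its bandwidth is at least $c\Omega_0$.
- ADRC tuned by one spectral factorization has noise gain at most $(C\Omega_0)^n$ and bandwidth at most $C\Omega_0$. The constants are absolute, and those in the noise bounds can be taken to tend to one as $\Lambda\to\infty$.
- For unit coefficient bounds, the least bandwidth grows like $n^2/\log^2 n$ if the input gain is known, and like $n^2$ under any fixed gain uncertainty.
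- The bandwidth parameterization loses an exponential factor in noise gain on the unit box with known input gain, and a superexponential factor on a second natural box.

## II. Notation

The open right half-plane is $\mathbb C_+$, and $\kappa(s)\triangleq|s|/\operatorname{Re}s$ for $s\in\mathbb C_+$. The letters $c,C$ denote positive absolute constants, which may change between lines. Logarithms are natural, $t^+=\max\{t,0\}$, and $\log^+t=(\log t)^+$. For $r>0$, the Poisson average of a function $f$ is

$$\langle f\rangle_r\triangleq\frac2\pi\int_0^\infty f(\omega)\frac{r\,d\omega}{r^2+\omega^2}=\mathbb E f(re^X),$$

where the random variable $X$ has the even density $\varrho(t)=1/(\pi\cosh t)$. If a real rational function $F\not\equiv0$ has no poles in $\mathbb C_+$, the Poisson–Jensen formula gives

$$\log|F(r)|\le\langle\log|F(i\omega)|\rangle_r, \tag{1}$$

with equality if $F$ also has no zeros there. For $t,h\ge0$,

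$$\Pr(X>t)=\tfrac2\pi\arctan e^{-t}\le2\varrho(t),\qquad \varrho(t+h)\le\frac{\varrho(t)}{\cosh h},\qquad|\varrho'|\le\varrho. \tag{2}$$

## III. Canonical Form and ADRC

We scale the input so that its nominal gain is one, and consider the plants

$$y^{(n)}=\sum_{k=0}^n\theta_k\,y^{(n-k)}+u+d,\qquad|\theta_k|\le\alpha_k, \tag{3}$$

where $d$ is a constant disturbance. With state $x=(y,\dots,y^{(n-1)})$, this is the canonical form of [1], with $b=1/(1-\theta_0)$ and $a_{n+1-k}=b\theta_k$. The designer knows $n\ge1$ and the bounds $\alpha_k\ge0$. **Throughout, we assume $\alpha_n>0$ and $\alpha_0\le1/3$.** The second condition allows $b\in[3/4,3/2]$.

The measurement is $y+v$, where $v$ is noise. With $e=\hat x_1-y-v$, the ADRC controller is

$$\begin{aligned}u&=-(K\hat x+\hat d),&\dot{\hat x}_j&=\hat x_{j+1}-g_je\quad(j<n),\\ \dot{\hat x}_n&=\hat d+u-g_ne,&\dot{\hat d}&=-g_{n+1}e,\end{aligned} \tag{4}$$

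with controller gain $K=[k_1,\dots,k_n]$ and observer gain $G=[g_1,\dots,g_{n+1}]^T$.

### A. Closed-Loop System

We compare (4) with all finite-dimensional LTI controllers $u=-H(s)(y+v)$. Here $H=N_H/D_H$ is proper, and $D_H$ is the characteristic polynomial of the controller. Define

$$A_\theta(s)\triangleq s^n-\sum_{k=0}^n\theta_ks^{n-k},\qquad S\triangleq\frac{s^n}{s^n+H},\qquad T\triangleq1-S.$$

The closed-loop eigenvalues are the roots of

$$A_\theta D_H+N_H=(s^nD_H+N_H)\Big(1-\sum_{k=0}^n\theta_ks^{-k}S\Big). \tag{5}$$

We call $H$ *robustly stabilizing* if (5) is Hurwitz for every constant $\theta$ in the box. In that case $S$ is stable, $S(0)=0$ and $S(\infty)=1$.

For ADRC, define the nominal polynomial

$$P(s)\triangleq(s^n+k_ns^{n-1}+\dots+k_1)(s^{n+1}+g_1s^n+\dots+g_{n+1}), \tag{6}$$

and split it as $P=s^{n+1}D+N$ with $\deg N\le n$. The following fact is essentially in [9], and in [1] for $n=3$.

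**Lemma III.1 (ADRC Transfer Function).** *The controller (4) has $N_H=N$ and $D_H=sD$. Every real monic polynomial of degree $2n+1$ equals (6) for some real $K,G$.*

*Proof.* After substituting for $u$, no derivative in (4) depends on $\hat d$. Hence $D_H=s\tilde D$ with $\tilde D$ monic of degree $n$. Also $\deg N_H\le n$, since there is no feedthrough. At $\theta=0$ the separation principle gives $s^{n+1}\tilde D+N_H=P$, which proves the first claim. A real polynomial of degree $2n+1$ has a real factor of each even degree up to $2n$. One of $n,n+1$ is even, which proves the second. ∎

**Remark III.2 (Known Plant Parameters).** If $\theta$ is known, any real monic characteristic polynomial $Q$ of degree $2n+1$ can be assigned. Divide $(1-\theta_0)Q$ by $sA_\theta$, and take $D$ and $N$ to be the quotient and remainder. This confirms [1, Conjecture IV.8]. •

## IV. Stabilization with Unknown Plant Parameters

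We measure the size of a controller in two ways. The *noise gain* $M(H)$ is the largest $H^\infty$ norm from $v$ to $u$ over the constant $\theta$ in the box. Taking $\theta=0$ and using the maximum principle gives

$$|s^nT(s)|\le M(H),\qquad s\in\mathbb C_+. \tag{7}$$

The *bandwidth* $\Gamma$ of an ADRC controller is the largest modulus of a root of $P$. It counts the roots assigned by both $K$ and $G$, because Lemma III.1 shows that exchanging roots between them leaves $H$ unchanged.

**Problem IV.1 (Low-Gain Robust Stabilization).** *Given $\alpha_0,\dots,\alpha_n$, determine how small $M$ and $\Gamma$ can be for a robustly stabilizing controller, and find ADRC gains that achieve this.*

To describe the answer, define

$$W_\Omega(\omega)\triangleq\max\Big\{\alpha_0,\frac{\alpha_1}{\omega},\dots,\frac{\alpha_n}{\omega^n},\Big(\frac\omega\Omega\Big)^n\Big\}, \tag{8}$$

$$J(r,\Omega)\triangleq\langle\log W_\Omega\rangle_r,\qquad J_*(\Omega)\triangleq\min_{r>0}J(r,\Omega).$$

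The function $J$ is differentiable and jointly convex in $(\log r,\log\Omega)$, strictly convex in $\log r$, and strictly decreasing in $\Omega$. Jensen's inequality gives $J(r,\Omega)\ge\log W_\Omega(r)$. Hence the minimum is attained, and $J_*$ is continuous, strictly decreasing, and positive for small $\Omega$. It is negative for large $\Omega$, because $J(\sqrt\Omega,\Omega)$ decreases to $\log\alpha_0\in[-\infty,0)$.

The *critical frequency* $\Omega_0$ is the unique solution of $J_*(\Omega_0)=0$. Let $r_0$ minimize $J(\cdot,\Omega_0)$. Let $\omega_1(\Omega)$ be the frequency above which the last entry of (8) is the largest. The *index* of the box is

$$\Lambda\triangleq-\frac{\partial J}{\partial\log\Omega}(r_0,\Omega_0)=\frac{2n}\pi\arctan\frac{r_0}{\omega_1(\Omega_0)}.$$

We need three estimates that are uniform over all boxes. They are proved in the appendix.

**Lemma IV.2 (Behavior near the Critical Frequency).**

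*(a) $1/4\le\Lambda\le n/2$.*

*(b) If $\Omega\le\Omega_0$, then $\int_0^\infty e^{-J(r,\Omega)}\,dr/r\le82\,(\Omega/\Omega_0)^{\Lambda/2}$.*

*(c) If $h\ge0$, then $J_*(e^{2h}\Omega_0)\le\min\{-\Lambda(1-e^{-2h}),\,-1+4\Lambda/\cosh h\}$.*

### A. Necessary Conditions

Because the parameters are real and constant, robust stability does not imply a small-gain condition on the imaginary axis. However, it implies a similar condition inside $\mathbb C_+$. The proof uses the conformal mapping idea of [13].

**Lemma IV.3 (Interior Sensitivity Bound).** *Let $H$ be robustly stabilizing. For $s\in\mathbb C_+$, $0\le k\le n$ and $0<\epsilon\le1/2$,*

$$\alpha_k|S(s)|\le\kappa(s)|s|^k, \tag{9}$$

$$\alpha_k|sS'(s)|\le3\epsilon^{-1}\kappa(s)^2\big((1+\epsilon)|s|\big)^k. \tag{10}$$

*Proof.* Let $g=\alpha_kS/s^k$. If $g(s_0)=t$ for some $s_0\in\mathbb C_+$ and real $t$ with $|t|\ge1$, then (5) vanishes at $s_0$ when $\theta_k=\alpha_k/t$ and the other parameters are zero. Therefore, $g$ omits $(-\infty,-1]\cup[1,\infty)$.

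The principal arcsine maps the complement of these rays to the strip $|\operatorname{Re}z|<\pi/2$. Thus $\phi=\exp(i\arcsin g)$ maps $\mathbb C_+$ analytically into itself, and $g=(\phi-1/\phi)/(2i)$. On the positive axis $g$ is real, so $|\phi|=1$ there.

Let $\operatorname{dist}$ denote distance in the hyperbolic metric $|dz|/\operatorname{Re}z$. It satisfies

$$\operatorname{dist}(z,w)\ge\big|\log|z/w|\big|,\qquad\cosh\operatorname{dist}(z,w)=1+\frac{|z-w|^2}{2\operatorname{Re}z\operatorname{Re}w}.$$

By the Schwarz–Pick lemma, $\phi$ does not increase this distance. Hence

$$|g(s)|\le\cosh\log|\phi(s)|\le\cosh\operatorname{dist}(s,|s|)=\kappa(s),$$

which is (9). On the disc $|z-s|\le\epsilon\operatorname{Re}s$ we have $\kappa(z)\le3\kappa(s)$ and $(1-\epsilon)|s|\le|z|\le(1+\epsilon)|s|$. Cauchy's estimate on this disc gives (10). ∎

Robustness makes $S$ small at low frequencies, while a noise bound makes $T$ small at high frequencies. Since $S'=-T'$, the derivative inherits both bounds. It must still integrate to one along the positive axis, and this is the obstruction.

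**Lemma IV.4 (Integral Test).** *Let $H$ be robustly stabilizing, and suppose that*

$$|T(s)|\le\kappa(s)(\Omega/|s|)^n,\qquad s\in\mathbb C_+. \tag{11}$$

*Then, for $0<\epsilon\le1/2$,*

$$\int_0^\infty e^{-J(r,e^{4\epsilon}\Omega)}\frac{dr}r\ge\frac{\epsilon^3}{108}.$$

*Proof.* Let $\Psi(s)=sS'(s)$. Applying Cauchy's estimate to $T$ on the same disc as before gives

$$|\Psi(s)|\le3\epsilon^{-1}\kappa(s)^2\Big(\frac{\Omega}{(1-\epsilon)|s|}\Big)^n. \tag{12}$$

The bounds (10) and (12) are infinite on the imaginary axis, so we move inward. Fix $r>0$ and let $\psi(s)=s+\epsilon rs/(s+r)$, which maps the closed right half-plane into itself. For $\omega>0$,

$$\omega\le|\psi(i\omega)|\le(1+\epsilon)\omega,\qquad\operatorname{Re}\psi(i\omega)=\frac{\epsilon r\omega^2}{r^2+\omega^2}.$$

Put $\Omega'=e^{4\epsilon}\Omega$, so that $\Omega'\ge(1+\epsilon)^2\Omega/(1-\epsilon)$. Combining (12) with (10) for every $k$ gives

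$$|\Psi(\psi(i\omega))|\le\frac{27}{4\epsilon^3}\Big(\frac{r^2+\omega^2}{r\omega}\Big)^2\frac1{W_{\Omega'}((1+\epsilon)^2\omega)}.$$

Now apply (1) to $\Psi\circ\psi$. Since $\langle\log\frac{r^2+\omega^2}{r\omega}\rangle_r=\log4$, we obtain

$$|\Psi((1+\epsilon/2)r)|\le108\,\epsilon^{-3}e^{-J((1+\epsilon)^2r,\,\Omega')}.$$

Integrate against $dr/r$ and use $\int_0^\infty\Psi(r)\,dr/r=S(\infty)-S(0)=1$. ∎

### B. A New Parameterization

We tune ADRC by a spectral factorization, as in Wiener–Hopf design [15], and certify it by a small-gain argument, as suggested in [1]. There are two parameters, $\Omega>0$ and $q>1$. Define

$$p_k\triangleq(1-q^{-2})q^{-2k},\qquad U(\omega)\triangleq\Big(\sum_{k=0}^n\frac{\alpha_k^2}{p_k\omega^{2k}}\Big)^{1/2},\qquad V(\omega)\triangleq\Big(\frac\omega\Omega\Big)^n.$$

The even polynomial $\omega^{2n}(U^2+V^2)$ is positive on the real line. It therefore equals $|F(i\omega)|^2$ for a Hurwitz polynomial $F$ of degree $2n$ with positive coefficients. Using Lemma III.1, choose $K,G$ so that

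$$P(s)=\Omega^n(s+\Omega)F(s), \tag{13}$$

and let

$$\Phi(s)\triangleq\frac{P(s)}{\Omega^{n+1}s^n},\qquad\mu\triangleq\min_{r>0}\Phi(r).$$

**Lemma IV.5 (Scalar Stability Certificate).** *Suppose $\mu<1/2$. Then the tuning (13) has $\Gamma=\Omega$. For every measurable $\theta(t)$ in the box and $v=0$, the equilibrium $x=\hat x=0$, $\hat d=d$ is globally exponentially stable. For $d=0$ and zero initial state,*

$$\|u\|_{L_2}\le\frac{2\mu}{1-2\mu}\,\Omega^n\|v\|_{L_2}.$$

*Proof.* Let $r$ attain $\mu$. The function $U$ decreases and $V$ increases. Let $m$ be their value where they cross. Then

$$\min\{U,V\}\le m\le\max\{U,V\}\le|\Phi(i\omega)|.$$

Since $\log\max\{U,V\}$ is convex in $\log\omega$, equality in (1) for $\Phi$ and Jensen's inequality give $\max\{U(r),V(r)\}\le\mu$. In particular, $m\le\mu$.

The Laurent polynomial $\Phi$ has positive coefficients. By Lemma III.1, $S\Phi$ consists of its terms with positive powers of $s$, and $T\Phi$ consists of the others. At $s=i\omega$ we therefore have $|S\Phi|\le\mu$ for $\omega\le r$, and $|T\Phi|\le\mu$ for $\omega\ge r$. As $S+T=1$,

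$$|S|\le\frac\mu{|\Phi|}+\mathbf 1_{\omega>r},\qquad|T|\le\frac\mu{|\Phi|}+\mathbf 1_{\omega<r}.$$

The product $UV$ is nondecreasing, and $U(r)V(r)\le\mu m$. Hence, at every frequency,

$$U|S|\le2\mu,\qquad V|T|\le2\mu,\qquad UV|T|\le2\mu m,\qquad|T|\le2\mu/m. \tag{14}$$

By replacing $\hat d$ with $\hat d-d$ and $u$ with $u+d$, we may take $d=0$. Let $\xi=\sum_k\theta_ky^{(n-k)}$, and let $z$ have entries $z_k=\alpha_kp_k^{-1/2}y^{(n-k)}$. Since $\sum_kp_k\le1$, we have $|\xi(t)|\le\|z(t)\|$. The loop with inputs $\xi,v$ has the Hurwitz characteristic polynomial $P$, and

$$y=s^{-n}S\xi-Tv,\qquad u=-T\xi-s^nTv.$$

By (14), its gain from $\xi$ to $z$ is at most $2\mu<1$. For $v=0$, the strict bounded real lemma [16] gives a positive definite quadratic form in the closed-loop state $\zeta$ whose derivative is at most $|\xi|^2-\|z\|^2-\eta\|\zeta\|^2$, for some $\eta>0$. This proves exponential stability.

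For zero initial state and $L_2$ norms on any interval $[0,t]$, (14) gives

$$\|\xi\|\le\|z\|\le2\mu\|\xi\|+2\mu m\Omega^n\|v\|,\qquad\|u\|\le\frac{2\mu}m\|\xi\|+2\mu\Omega^n\|v\|.$$

Eliminating $\|\xi\|$ proves the noise bound.

Finally, let $s$ be a root of $F$. The triangle inequality in $F(s)F(-s)=0$ gives $V(|s|)\le U(|s|)$. Thus $V(|s|)\le m<1$, so $|s|<\Omega$ and $\Gamma=\Omega$. ∎

### C. Matching Bounds

We can now state the main result.

**Theorem IV.6 (Least Noise Gain and Bandwidth).** *There is an absolute constant $C$ such that the following holds for every $n\ge1$ and every box (3) with $\alpha_n>0$ and $\alpha_0\le1/3$. Let*

$$\Delta\triangleq C\,\frac{\log(2+\Lambda)}{1+\Lambda}.$$

*(i) Every robustly stabilizing LTI controller has $M^{1/n}\ge e^{-\Delta}\Omega_0$.*

*(ii) Every robustly stabilizing ADRC controller has $\Gamma\ge e^{-\Delta}\Omega_0/16$.*

*(iii) For suitable $q$ and $\Omega$, the ADRC tuning (13) has $\mu\le4/9$, so Lemma IV.5 applies, and*

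$$\max\{M^{1/n},\Gamma\}\le e^{\Delta}\Omega_0.$$

Note that $\Delta$ is bounded by an absolute constant and tends to zero as $\Lambda\to\infty$.

*Proof.* Suppose (11) holds, and take $\epsilon=1/(2+\Lambda)$. If $e^{4\epsilon}\Omega\le\Omega_0$, then Lemmas IV.4 and IV.2(b) give $(e^{4\epsilon}\Omega/\Omega_0)^{\Lambda/2}\ge\epsilon^3/8856$. In either case,

$$\log\frac{\Omega_0}\Omega\le4\epsilon+\frac2\Lambda\log\frac{8856}{\epsilon^3}\le\Delta, \tag{15}$$

where the last step uses $\Lambda\ge1/4$. By (7), condition (11) holds with $\Omega=M^{1/n}$. This proves (i).

For (ii), we may assume $\Gamma\le\Omega_0/8$. By (15), it suffices to verify (11) with $\Omega=16\Gamma$. The coefficient of $s^j$ in $P$ has modulus at most $\binom{2n+1}j\Gamma^{2n+1-j}$. For $|s|\ge2\Gamma$ it follows that

$$|T(s)|=\frac{|N(s)|}{|P(s)|}\le\frac{4^n\Gamma^{n+1}|s|^n}{(|s|/2)^{2n+1}}\le\Big(\frac{16\Gamma}{|s|}\Big)^n.$$

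Next, $\log W_{\Omega_0}$ is $n$-Lipschitz in $\log\omega$, and $\mathbb E|X|\le4/\pi<\log4$. Thus $J(\Omega_0/4,\Omega_0)\ge0$ implies $W_{\Omega_0}(\Omega_0/4)>4^{-n}$. The last entry of (8) equals $4^{-n}$ there, so $\alpha_k(\Omega_0/4)^{-k}>4^{-n}$ for some $k$. For $|s|\le2\Gamma\le\Omega_0/4$, (9) now gives

$$|T(s)|\le1+4^n\kappa(s)\le8^n\kappa(s)\le\kappa(s)(16\Gamma/|s|)^n.$$

For (iii), let $\Omega'=e^{2h}\Omega_0$ with $h\ge0$, and let $r'$ minimize $J(\cdot,\Omega')$. Since $\log W_{\Omega'}(r')\le J_*(\Omega')\le0$, we have $r'\le\Omega'$. Choose $\Omega=q^3\Omega'$. Summing a geometric series gives

$$U(q^2\omega)^2+V(q^2\omega)^2\le\big((1-q^{-2})^{-2}+q^{-2}\big)W_{\Omega'}(\omega)^2\le(1-q^{-2})^{-3}W_{\Omega'}(\omega)^2.$$

Equality in (1) for $F/s^n$ then gives

$$\mu\le\Phi(q^2r')\le(1+q^{-1})(1-q^{-2})^{-3/2}e^{J_*(\Omega')}\le(1-q^{-1})^{-3/2}e^{J_*(\Omega')}.$$

We choose $q$ and $h$ using Lemma IV.2(c).

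- If $\Lambda\le12$, take $q=20$ and $\cosh h=480$. Then $\mu\le(20/19)^{3/2}e^{-0.9}<4/9$.
- If $\Lambda>12$, take $q=1+1/\Lambda$ and $1-e^{-2h}=(1+\frac32\log(1+\Lambda))/\Lambda$, which is less than $1/2$. Then $\mu\le1/e<4/9$.

Lemma IV.5 gives $\Gamma=\Omega=q^3e^{2h}\Omega_0$ and $M\le8\Omega^n$. Since $n\ge2\Lambda$, both cases satisfy $3\log q+2h+(\log8)/n\le\Delta$ when $C$ is large enough. ∎

**Remark IV.7 (Nonlinear Plants).** The lower bounds use only constant linear plants with at most one nonzero parameter. The upper bound also covers $y^{(n)}=f(t,x)+u+d$ with $|f|\le\sum_{k\ge1}\alpha_k|y^{(n-k)}|$, since each of its solutions solves (3) for some measurable $\theta(t)$. The same bounds therefore hold for every class of plants between these two. •

**Remark IV.8 (Desired Performance).** Suppose we also require $\|y\|_{L_2}\le\gamma\|d\|_{L_2}$ for time-varying $d$, with $v=0$ and zero initial state. By the maximum principle, (9) then holds with $\alpha_n$ replaced by $\max\{\alpha_n,1/\gamma\}$, and so do the lower bounds. Conversely, (14) with $\mu\le4/9$ gives $\alpha_n\|y\|_{L_2}\le8\|d\|_{L_2}$. Multiplying $\alpha_n$ by $8$ multiplies $\Omega_0$ by at most $8^{1/n}$, by monotonicity and time scaling. Thus the same replacement gives the cost of this specification, up to absolute constants. •

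**Remark IV.9 (Size of the Constants).** The constant $C$ from this proof is large, so the theorem does not give useful numerical values at low orders. Its content is the uniformity in the order and the box, and the exact leading behavior of $M^{1/n}$ as $\Lambda\to\infty$. For a particular box, one should search over $(q,\Omega)$ and test $\mu<1/2$ directly. •

## V. Growth with the Relative Degree

We now evaluate the bounds for the *unit box* $\alpha_1=\dots=\alpha_n=1$. Let $M_*$ be the infimum of $M$ over robustly stabilizing controllers, taken either over all LTI controllers or over ADRC controllers alone. Let $\Gamma_*$ be the infimum of $\Gamma$ over the latter.

**Corollary V.1 (Unit Coefficient Bounds).** *Consider the unit box with fixed $\alpha_0\le1/3$, and let $n\to\infty$. If $\alpha_0=0$, then*

$$M_*^{1/n}=\Big(\frac{16}{\pi^2}+o(1)\Big)\frac{n^2}{\log^2n},\qquad\Gamma_*=\Theta\Big(\frac{n^2}{\log^2n}\Big).$$

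*If $\alpha_0>0$, then both $M_*^{1/n}$ and $\Gamma_*$ are $\Theta(n^2)$, with constants depending on $\alpha_0$.*

*Proof.* If $\alpha_0=0$, let $\ell=\log n$ and $n'=n+1$. Otherwise let $\ell=\log(1/\alpha_0)$ and $n'=n$. For $\gamma>0$, choose $\Omega$ so that $\omega_1=\omega_1(\Omega)=\gamma n^2/\ell^2$. For large $n$ we have $(\omega_1/\Omega)^n=\max\{\alpha_0,1/\omega_1\}$, so $\Omega\sim\omega_1$, and

$$\log W_\Omega(\omega)=\log\max\{\alpha_0,1/\omega\}+(n-1)\log^+(1/\omega)+n'\log^+(\omega/\omega_1).$$

The Poisson averages of the last two logarithms are $\varphi(1/r)$ and $\varphi(r/\omega_1)$, where

$$\varphi(z)=\frac2\pi\int_0^z\frac{\arctan t}t\,dt\sim\frac{2z}\pi\qquad(z\to0).$$

Therefore, uniformly for $|t|\le1$ and for $\gamma$ in compact subsets of $(0,\infty)$,

$$J(\sqrt{\omega_1}\,e^t,\Omega)=\Big(\frac4{\pi\sqrt\gamma}\cosh t-1+o(1)\Big)\ell.$$

By convexity in $t$, the global minimizer tends to $t=0$. Thus $J_*$ changes sign at $\gamma=16/\pi^2+o(1)$. It follows that $\Omega_0\sim16n^2/(\pi^2\ell^2)$ and $\Lambda\sim\ell/2$. The claims follow from Theorem IV.6, since $\Lambda\to\infty$ when $\alpha_0=0$. ∎

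**Remark V.2 (The Value of a Model).** Take any single plant in the unit box with $\alpha_0=0$, and use Remark III.2 to place all eigenvalues at $-1$. The resulting controller has $\Gamma<13$, and its noise gain on that plant is at most $36\cdot192^n$. The appendix proves this. Knowledge of the plant thus reduces the required bandwidth from order $n^2/\log^2n$ to a constant, and no tuning based on the bounds alone can recover this saving. •

## VI. Comparison to the Bandwidth Parameterization

The bandwidth parameterization takes $P=(s+\omega_c)^n(s+\omega_o)^{n+1}$ with $\omega_c,\omega_o>0$. We compare it with (13) on the unit box and on the *binomial box* $\alpha_k=\binom nk$, $1\le k\le n$. The latter is the smallest centered box containing all plants with $b=1$ and poles in the closed unit disc.

**Theorem VI.1 (Suboptimality of the Bandwidth Parameterization).** *Let $\alpha_0=0$ and $n\to\infty$. The following bounds hold for all robustly stabilizing choices of $\omega_c,\omega_o$.*

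*(i) On the unit box, $\Gamma$ and $M^{1/n}$ are at least $(4-o(1))\,n^2/\log^2n$. Hence $M\ge(\pi^2/4-o(1))^nM_*$.*

*(ii) On the binomial box, $\Gamma$ and $M^{1/n}$ are at least $c\,n^{5/2}/\log^3n$, whereas the tuning (13) achieves $O(n^2\log n)$ for both.*

*Proof.* The binomial box contains the unit box, so the first two steps apply to both. Let $\lambda=\min\{\omega_c,\omega_o\}$, and note that $\Gamma=\max\{\omega_c,\omega_o\}$.

*Step 1: the slower bandwidth.* The coefficients of $s^{n+1}$ and $s^n$ in $P$ are at least $\Gamma^n$ and $\lambda\Gamma^n$, respectively. Also $(1+1/n)^{2n+1}\le8$. At $r=\lambda/n$, (9) therefore gives

$$1\ge\frac{S(r)}{r^n}\ge\frac{r\,\Gamma^n}{8\lambda^n\Gamma^{n+1}},\qquad\text{so}\qquad\lambda^{n-1}\ge\frac1{8n\Gamma}. \tag{16}$$

For $n\ge2$ this implies $8n\Gamma\ge1$ and $\lambda\ge1/(8n\Gamma)$. At $r=n\Gamma$, (7) gives

$$M\ge r^nT(r)\ge\frac{\lambda\Gamma^{n-1}}{8n}\ge\frac{\Gamma^{n-2}}{64n^2}.$$

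It thus suffices to prove the lower bounds for $\Gamma$. We may assume $\Gamma\le n^3$, and then (16) gives $\lambda\ge1-o(1)$.

*Step 2: the ratio of the bandwidths.* Write $S'=-(N/P)'$ over the denominator $(s+\omega_c)^{n+1}(s+\omega_o)^{n+2}$. The numerator has degree $n+1$ and a positive leading coefficient. Since $S=s^{n+1}D/P$, it is divisible by $s^n$, and its coefficient of $s^n$ is positive. Therefore,

$$sS'(s)=E(s)^{n+1}R(s),\qquad E(s)=\frac{(\sqrt\lambda+\sqrt\Gamma)^2s}{(s+\lambda)(s+\Gamma)},\qquad R(s)=\frac{b_1s+b_0}{s+\omega_o},$$

with $b_0,b_1>0$. Put $\rho=\sqrt{\lambda\Gamma}$, $\sigma=\sqrt{\lambda/\Gamma}$, $\beta=2\sigma/(1+\sigma)^2$ and $\nu=n\beta$. For complex $z$, real $t$ and $s\in\mathbb C_+$,

$$E(\rho e^z)=\frac1{1+\beta(\cosh z-1)},\qquad e^{-|t|}\le\frac{R(\rho e^t)}{R(\rho)}\le e^{|t|},\qquad|R(s)|\ge\frac{R(|s|)}{\sqrt2}.$$

From $\int_0^\infty S'=1$ we obtain

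$$1\le2R(\rho)\int_0^\infty\frac{e^{-t}+2\sinh t}{(1+\beta(\cosh t-1))^{n+1}}\,dt\le\Big(2+\frac4\nu\Big)R(\rho). \tag{17}$$

Choose $s$ with $|s|=\rho$ and $\kappa(s)=1+\nu$. Then $E(s)^{n+1}\ge e^{\nu^2/(1+\nu)}\ge e^{\nu-1}$. On the other hand, (10) with $k=1$ and $\epsilon=1/2$ gives $|sS'(s)|\le9(1+\nu)^2\rho$. Using (17) and $\rho\le2\nu\Gamma/n$, we find

$$e^\nu\le C(1+\nu)^3\,\Gamma/n. \tag{18}$$

Thus $\nu=O(\log n)$. It follows that $\beta\sim2\sigma$ and

$$\Gamma=\lambda/\sigma^2=(4+o(1))\,\lambda n^2/\nu^2. \tag{19}$$

For (i) we may assume $\Gamma\le n^2$. Then (18) gives $\nu\le(1+o(1))\log n$, and (19) and Corollary V.1 prove the claim.

*Step 3: the binomial box.* The first two steps give $cn^{-3/2}\le\sigma\le C(\log n)/n$. Choose $s$ with $|s|=\sqrt n\,\lambda$ and $\operatorname{Re}s=\lambda$. For large $n$ we have $|s|\le\Gamma/n$, so

$$|E(s)|\ge(1+3/n)^{-1/2}(1+1/n)^{-1}.$$

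Also $c/n\le|s|/\rho\le1$, and $R(\rho)\ge cn^{-1/2}$ by (17). Hence $|sS'(s)|\ge cn^{-3/2}$. Applying (10) with $\epsilon=1/2$, $k=\lceil\log n\rceil$ and $\binom nk\ge(n/k)^k$ gives

$$cn^{-3/2}\le6n\Big(\frac{3k\lambda}{2\sqrt n}\Big)^k.$$

Thus $\lambda\ge c\sqrt n/\log n$, and (19) gives the lower bound in (ii).

For the upper bound, $\binom nk\le n\binom n{k-1}$ implies

$$W_\Omega(\omega)\le\frac n\omega\Big(1+\frac1\omega\Big)^n\max\{1,(\omega/\bar\omega)^{n+1}\},\qquad\bar\omega^{n+1}=n\Omega^n.$$

Take $\Omega=n^2\log n$ and $r=n\log n$, so that $\bar\omega\sim\Omega$. We have $\langle\log(1+1/\omega)\rangle_r=O((\log r)/r)$ and $\varphi(r/\bar\omega)=O(1/n)$. Hence $J(r,\Omega)\le-\log\log n+O(1)$, which is negative for large $n$. Therefore $\Omega_0\le n^2\log n$, and Theorem IV.6(iii) applies. ∎

## VII. Research Directions

Our lower bounds concern LTI controllers. An adaptive controller could identify constant parameters and then move to the low gains of Remark V.2. Whether any nonlinear controller can improve on $\Omega_0$ by an unbounded factor when the parameters vary arbitrarily in time remains open.

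A second direction is to center the box at a known plant other than the integrator chain, or to allow zeros. This would measure how the cost falls as a partial model improves. Finally, we have not determined the exact constants when $\Lambda$ stays bounded, which includes the third-order plants of [1].

## VIII. Conclusions

This work determines, up to absolute constants, the least ADRC bandwidth and the $n$th root of the least LTI noise gain needed to stabilize a centered box of all-pole plants with $\alpha_n>0$ and $\alpha_0\le1/3$. The noise estimate is asymptotically exact as the index of the box grows. ADRC with the standard ESO attains these bounds when it is tuned by spectral factorization. At high orders, the bandwidth parameterization can be exponentially or superexponentially worse in noise gain, and the bounded bandwidth available for a known plant cannot be achieved from unit coefficient bounds alone.

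## Appendix

### A. Proof of Lemma IV.2

Let $f(t)=\log W_{\Omega_0}(r_0e^t)=\max\{f_1(t),f_2(t)\}$, where

$$f_1(t)=\log\max_k\alpha_k(r_0e^t)^{-k},\qquad f_2(t)=n\log(r_0e^t/\Omega_0).$$

The function $f$ is convex with slopes in $[-n,n]$, and $f_1$ is nonincreasing. The definitions of $\Omega_0$ and $r_0$ give $\mathbb Ef(X)=\mathbb Ef'(X)=0$. Write $\omega_0=\omega_1(\Omega_0)$ and $L=-f(0)$.

*(a)* The positive part of $f'(X)$ has mean $\Lambda$, so $2\Lambda=\mathbb E|f'(X)|\le n$. This also gives $r_0\le\omega_0$, so that $f_2(0)\le f_1(0)=-L$. By (2),

$$L\le\mathbb E|f(X)+L|\le\int_{\mathbb R}|f'(t)|\Pr(X>|t|)\,dt\le4\Lambda. \tag{20}$$

It remains to show $L\ge1$. Choose $k$ with $f(0)=\log(\alpha_kr_0^{-k})$. If $k=0$, then $L\ge\log3>1$. Otherwise, $g(t)=f(t)+L+kt$ is nonnegative, and integration by parts gives

$$1\le k=\mathbb Eg'(X)=-\int g\varrho'\le\int g\varrho=L.$$

*(b)* We have

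$$\frac{\partial J}{\partial\log r}(r,\Omega_0)=\frac{2n}\pi\arctan\frac r{\omega_0}-B(r),$$

where $B(r)$ is the mean of the negative part of $f'(X+\log(r/r_0))$. The function $B$ is nonincreasing, and $B(r_0)=\Lambda$. For $0<z\le1$,

$$\arctan2z\ge\tfrac65\arctan z,\qquad\arctan(z/2)\le\tfrac45\arctan z.$$

Hence the derivative is at least $\Lambda/5$ for $r\ge2r_0$ and at most $-\Lambda/5$ for $r\le r_0/2$. Since $J(\cdot,\Omega_0)\ge0$, for $\Omega\le\Omega_0$ we get

$$J(r,\Omega)\ge J(r,\Omega_0)\ge\tfrac\Lambda5\big(|\log(r/r_0)|-\log2\big)^+.$$

Joint convexity also gives $J(r,\Omega)\ge\Lambda\log(\Omega_0/\Omega)$. Averaging these two bounds and integrating yields

$$\int_0^\infty e^{-J(r,\Omega)}\frac{dr}r\le\Big(2\log2+\frac{20}\Lambda\Big)\Big(\frac\Omega{\Omega_0}\Big)^{\Lambda/2}.$$

The prefactor is at most $82$ by (a).

*(c)* The frequency $\omega_1(\Omega)$ increases with $\Omega$, so $(\omega_1/\Omega)^n=\max_k\alpha_k\omega_1^{-k}$ is nonincreasing. Thus $\omega_1(\Omega)\le\omega_0\Omega/\Omega_0$ for $\Omega\ge\Omega_0$. By concavity of the arctangent,

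$$\frac{\partial J}{\partial\log\Omega}(r_0,\Omega)=-\frac{2n}\pi\arctan\frac{r_0}{\omega_1(\Omega)}\le-\Lambda\frac{\Omega_0}\Omega.$$

Integrating gives the first bound. For the second,

$$\begin{aligned}J(e^hr_0,e^{2h}\Omega_0)&=\mathbb E\max\{f_1(X+h),f_2(X-h)\}\\&\le-L+\mathbb E(f_1(X+h)+L)^++\mathbb E(f_2(X-h)+L)^+.\end{aligned}$$

The function $(f_1+L)^+$ vanishes for $t\ge0$, the function $(f_2+L)^+$ vanishes for $t\le0$, and both are at most $|f+L|$. By (2) and (20), the two expectations sum to at most $4\Lambda/\cosh h$. Since $L\ge1$, the bound follows. ∎

### B. Proof of Remark V.2

Write $A=A_\theta$ and $Q=(s+1)^{2n+1}=sAD+N$. For $|s|\ge3$ we have $|A/s^n-1|\le1/2$. The function $N/(sA)$ is the strictly proper part of $Q/(sA)$, so for $|s|>3$,

$$\frac{N(s)}{sA(s)}=\frac1{2\pi i}\oint_{|z|=3}\frac{Q(z)}{zA(z)}\frac{dz}{s-z}.$$

On the circle, $|Q/A|\le8(16/3)^n$. For $|s|\ge6$ it follows that $|N(s)|\le24(16|s|/3)^n$.

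Now $AP/s^n=Q+N(A/s^n-1)$. For $|s|\ge13$ we have $|Q|>12(16|s|/3)^n\ge|N|/2$. Hence $P$ has no roots there, and $\Gamma<13$.

The transfer function from $v$ to $u$ is $-AN/Q$. We have $|AN|\le36(16/3)^n|s|^{2n}$ for $|s|\ge6$, and so $|AN|\le36\cdot192^n$ for $|s|\le6$ by the maximum principle. Since $|Q(i\omega)|\ge\max\{1,\omega\}^{2n}$, the noise bound follows. ∎
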